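# AN EXPONENTIAL SPEED-UP THEOREM FOR PERTURBED NEWTON METHODS AND ANALYTIC, QUASIMONOTONE, ORDER CONVEX OPERATORS ON FINITE-DIMENSIONAL CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb R^n$ be ordered by any closed, pointed, solid convex cone. Let $P$ be real analytic, quasimonotone and order convex on a solid order interval reaching from a subsolution to slightly beyond a supersolution. We prove that after $O(\log(T/\delta))$ Newton steps the error is, in the order of the cone, at most twice the error of the flow $y'=P(y)$ at time $T$, plus a term of size $\delta$. For isotone polynomial fixed point equations, $C\log(2m/\delta)$ Newton steps match $m$ successive approximations in the same sense, where $C$ depends only on the dimension and the degree. No nonsingularity is assumed, and one-sided relative perturbations are allowed. The constants come from a compactness argument and are not explicit in general. Consequences include R-linear convergence at arbitrarily degenerate solutions, and a step count logarithmic in the condition number at regular ones. The bounds carry over to Banach spaces with a finite-dimensional convergence structure and to stochastic Riccati equations.

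**A.M.S. Subject Classification Codes.** 65J15, 65H10, 47H07, 15A24.

**Key Words and Phrases.** Newton's method, convergence structure, order convex operator, cross-positive operator, singular solution.

## I. INTRODUCTION

We ask how fast Newton's method finds the least solution $b\ge x_0$ of an equation

$$P(x)=0 \tag{1}$$

in a partially ordered space, when $P$ is order convex and $P(x_0)\ge0\ge P(a)$ for some $a\ge x_0$. We consider the perturbed method

$$x_{k+1}=x_k+d_k-z_k,\qquad -P'(x_k)d_k=P(x_k)\qquad(k\ge0). \tag{2}$$

The case $P=L-I$, with $L$ isotone, is the majorant equation of Kantorovich theory with vector-valued norms.

Meyer [12] and Argyros [2] derive Kantorovich-type theorems and monotone theorems in the style of Vandergraft [16] from such an equation, for a general cone. The a priori estimates (9) and (12) of [2] bound the error after $k$ Newton steps by $b-b_k$, where $b_k=L^k(x_0)$. They therefore credit a Newton step with no more than one successive approximation. Condition $(C_{14})$ of [2] also excludes the critical case, where $P'(b)$ is singular. Yet in the critical scalar Kantorovich equation, $k$ Newton steps are worth about $2^k$ successive approximations.

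We show that this exponential gain holds for every finite-dimensional cone. Suppose that $L$ is a polynomial map of degree at most $D$, isotone and order convex on $[x_0,a+\varepsilon(a-x_0)]$, with $a-x_0$ interior to the cone and $0<\varepsilon\le1$. Then, for $z_k=0$, $m\ge1$ and $0<\delta\le\varepsilon$,

$$0\le b-x_k\le 2(b-b_m)+\delta(a-x_0)\qquad\text{whenever } k\ge C(n,D)\log(2m/\delta). \tag{3}$$

The constant does not depend on the cone, the coefficients, the starting point or the conditioning. Theorem 1 gives the corresponding statement for analytic quasimonotone operators.

The closest earlier results known to us are the following.

- Damm and Hinrichsen [3] prove monotone convergence for concave operators with resolvent positive derivatives, and quadratic convergence at a regular solution. See [1] for a recent application.
- Linear convergence at singular points is classical under nondegeneracy conditions on higher derivatives [7], [13]. Guo and Lancaster [9] treat deterministic Riccati equations whose critical eigenvalues are semisimple.
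- For polynomials with nonnegative coefficients on the orthant, Esparza, Kiefer and Luttenberger [5] prove linear convergence after a threshold, which they do not bound in general. Stewart, Etessami and Yannakakis [15] obtain explicit bounds for a decomposed method. In that class the Newton iterates sum derivation trees of bounded dimension [6], which explains their speed combinatorially.

A general cone offers neither coordinates nor trees, and we do not assume that $P'$ is isotone. Our main tool is Lemma 6, an existence statement of Kantorovich type which involves no Lipschitz constant and no bound on an inverse. We do not treat the nondifferentiable term of [2].

## II. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm and $B_\rho$ for the open ball of radius $\rho$ about $0$.

**Definition 1.** A *cone* is a closed, pointed, convex cone $K\subset\mathbb R^n$ with nonempty interior. Its dual is $K^*$, its order is $\le$, and $[x,z]$ denotes an order interval. For $v\in\operatorname{int}K$ we put $\|h\|_v=\min\{t:-tv\le h\le tv\}$.

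**Definition 2.** A linear map $A$ is *positive* if $AK\subset K$. It is *cross-positive* if $\langle\ell,Ah\rangle\ge0$ whenever $h\in K$, $\ell\in K^*$ and $\langle\ell,h\rangle=0$. A $C^1$ map $P$ on a convex set is

- *isotone* if every $P'(x)$ is positive;
- *quasimonotone* if every $P'(x)$ is cross-positive;
- *order convex* if $P(z)\ge P(x)+P'(x)(z-x)$ for all comparable $x,z$.

Order convexity means that each $\langle\ell,P\rangle$, $\ell\in K^*$, is convex on segments with comparable endpoints. It is implied by the condition of the same name in [2]. If $L$ is isotone, then $L-I$ is quasimonotone. For quasimonotone $P$, integration along a segment gives

$$x\le z,\quad \ell\in K^*,\quad\langle\ell,z-x\rangle=0\quad\Longrightarrow\quad\langle\ell,P(x)\rangle\le\langle\ell,P(z)\rangle. \tag{4}$$

**Definition 3.** The correction in (2) is
$$d_k=\int_0^\infty e^{tP'(x_k)}P(x_k)\,dt.$$
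By Lemma 1(e) below, it is the usual Newton correction when $P'(x_k)$ is invertible. For $P=L-I$ with $L$ isotone, it is the Neumann series $\sum_iL'(x_k)^iP(x_k)$, as in [2].

**Definition 4.** An *analytic class* on $\mathbb R^n$ is either

(a) the set of all polynomial maps $\mathbb R^n\to\mathbb R^n$ of degree at most $D$; or

(b) a family $\{H(\pi,\cdot):\pi\in\Gamma\}$ of maps $Q\to\mathbb R^n$, where $\Gamma\subset\mathbb R^l$ and $Q\subset\mathbb R^n$ are compact and $H$ is real analytic near $\Gamma\times Q$.

A single map analytic near a compact set is an instance of (b).

**Definition 5.** A sequence $(F_j)$ of analytic germs at $0$ is *tame* if $F_j=H(\pi_j,\cdot)$, where $\pi_j\to\pi$ in some $\mathbb R^l$ and $H$ is analytic near $(\pi,0)$. Its *limit* is $H(\pi,\cdot)$.

For large $j$ the $F_j$ are defined on a common ball and converge there with all derivatives. Tameness is preserved by algebraic operations and composition. It is also preserved by the inverse and implicit function theorems, whenever these apply to the limit.

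Let $\alpha(A)$ be the largest real part of an eigenvalue of $A$. The following facts are standard.

**Lemma 1.**

(a) $A$ is cross-positive if and only if $e^{tA}$ is positive for all $t\ge0$.

(b) If $A$ is cross-positive, then $\alpha(A)$ is an eigenvalue, and $(\lambda-A)^{-1}$ is positive for $\lambda>\alpha(A)$.

(c) If moreover $Av\le0$ for some $v\in\operatorname{int}K$, then $\alpha(A)\le0$ and $\mathbb R^n=\ker A\oplus\operatorname{ran}A$. As $\lambda\downarrow0$, the map $\lambda(\lambda-A)^{-1}$ tends to the corresponding projection onto $\ker A$.

(d) If $A(t)$ is continuous and cross-positive, the evolution operators of $h'=A(t)h$ are positive. Consequently, if $y'\le P(y)$, $\xi'\ge P(\xi)$ and $y(0)\le\xi(0)$ in a convex set on which $P$ is quasimonotone, then $y\le\xi$.

(e) If $A$ is cross-positive, $h\ge0$ and $0\le r\le-Ah$, then $d=\int_0^\infty e^{tA}r\,dt$ exists, $0\le d\le h$, and $-Ad=r$.

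**Proof.** For (a) and (b) see [14]. In (c), the inequality $e^{tA}v\le v$ makes the semigroup bounded, and the assertions follow from the Jordan form. In (d), the evolution operators are limits of products of positive exponentials. The comparison follows by taking for $A(t)$ the mean of $P'$ on the segment from $y(t)$ to $\xi(t)$. In (e), the partial integrals increase and are at most $h-e^{TA}h\le h$. Hence $e^{TA}r=r+A\int_0^Te^{tA}r\,dt$ converges, and its limit is $0$ because it is integrable. ∎

The next lemma uses the Koszul–Vinberg characteristic function, familiar from the theory of barriers [8].

**Lemma 2.** If $v_0\in\operatorname{int}K$ and $v_0\ge v_1\ge\dots\ge v_k\ge\tau v_0$ with $\tau>0$, then
$$\sum_{i<k}\|v_i-v_{i+1}\|_{v_i}\le n\log(1/\tau).$$

**Proof.** The function $\varphi(v)=\int_{K^*}e^{-\langle\ell,v\rangle}d\ell$ is finite, decreasing and homogeneous of degree $-n$ on $\operatorname{int}K$. Let $\mu$ be the probability measure on $K^*$ with density $e^{-\langle\ell,v\rangle}/\varphi(v)$.

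For $h\ge0$, choose $\ell_0\in K^*$ with $\langle\ell_0,v\rangle=1$ and $\langle\ell_0,h\rangle=\|h\|_v$. Since $\mu(K^*+t\ell_0)=e^{-t}$ for $t\ge0$, the mean of $\langle\ell,h\rangle$ is at least $\|h\|_v$. Jensen's inequality gives $\varphi(v-h)\ge e^{\|h\|_v}\varphi(v)$. Multiply these inequalities for $v=v_i$ and $h=v_i-v_{i+1}$, and use $\varphi(v_k)\le\tau^{-n}\varphi(v_0)$. ∎

The third lemma is a form of a well-known Noetherian device; compare [4].

**Lemma 3.** Let $(F_j)$ be a tame sequence of nonzero germs. Along a subsequence there are $\lambda_j>0$ such that $(F_j/\lambda_j)$ is tame and has a nonzero limit.

**Proof.** Write $F_j=H(\pi_j,\cdot)$. The Taylor coefficients in $\xi$ of the components of $H(\cdot,\xi)$ generate an ideal of analytic germs at $\pi$. Finitely many of these coefficients, say $c_1,\dots,c_r$, generate it.

In the local ring of analytic germs at $(\pi,0)$, each component of $H$ belongs to $(c_1,\dots,c_r)+(\xi)^k$ for every $k$. By Krull's intersection theorem, $H=\sum_ic_iH_i$ with $H_i$ analytic.

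Put $\lambda_j=\max_i|c_i(\pi_j)|>0$. Pass to a subsequence on which all the ratios $c_i(\pi_j)/\lambda_j$ converge, and take them as additional parameters. Then $(F_j/\lambda_j)$ is tame, and some Taylor coefficient of its limit is $\pm1$. ∎

## III. CONVERGENCE ANALYSIS

We compare (2) with the solution of

$$y'=P(y),\qquad y(0)=x_0. \tag{5}$$

**Theorem 1.** For each analytic class $\mathcal P$ on $\mathbb R^n$ there is $\theta>0$ with the following property. Let $K$ be any cone, let $P\in\mathcal P$ and $\varepsilon,\sigma\in(0,1]$, and assume:

$(C_1)$ $u=a-x_0\in\operatorname{int}K$ and $P(x_0)\ge0\ge P(a)$;

$(C_2)$ $\Omega=[x_0,a+\varepsilon u]$ lies in the domain of $P$, and $P$ is quasimonotone and order convex on $\Omega$;

$(C_3)$ $P'$ and $P''$ are bounded on $\Omega$ by $M$, in the operator norms induced by $\|\cdot\|_u$;

$(C_4)$ the perturbations satisfy $0\le z_k\le(1-\sigma)d_k$ and $P(x_{k+1})\ge0$.

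Then:

(i) The solution $y(t)$ increases to a zero $b\le a$ of $P$, which is the least point of $\{x\in\Omega:P(x)\le0\}$. The iteration (2) is well defined and $x_k\le x_{k+1}\le b$. Condition $(C_4)$ holds in particular if $z_k=c_kd_k$ with $0\le c_k\le1-\sigma$.

(ii) For all $T>0$ and $0<\delta\le\varepsilon$,

$$b-x_k\le2\,(b-y(T))+\delta u \tag{6}$$

whenever

$$k\ge\frac{n}{\sigma\theta}\,\log\frac{2(1+8MT)^{2n}}{\delta}. \tag{7}$$

(iii) If $L=I+P$ is isotone on $\Omega$ and $T=m$ is an integer, then (6) also holds with $b_m=L^m(x_0)$ in place of $y(T)$. If in addition $L$ is a polynomial of degree at most $D$, then $M$ can be chosen to depend only on $D$. In particular, (3) holds.

The proof needs three more lemmas. The first two concern equations with two forcing parameters.

Fix a cone $K$ and vectors $0\le d\le v$ with $v+B_1\subset K$. Write points of $\mathbb R^n\times\mathbb R^2$ as $\xi=(X,s_1,s_2)$, and put $s(\xi)=(s_1,s_2)$. Order this space by $\hat K=K\times\mathbb R_+^2$. A second cone will serve as a domain:

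$$\Delta=\{(X,s_1,s_2):\ |s_1|\le s_2,\ X\ge s_1d+s_2v\}.$$

Note that $X\ge0$ on $\Delta$.

**Definition 6.** Let $G:B_\rho\to\mathbb R^n\times\{0\}$ be analytic, with $G(0)=0$ and $A=G'(0)$. We call $G$ *admissible* for $(K,v,d)$ if:

$(A_1)$ $G'(\xi)$ is cross-positive for $\hat K$ when $\xi\in\Delta\cap B_\rho$;

$(A_2)$ $G(\xi)\ge A\xi$ when $\xi\in\Delta\cap B_\rho$;

$(A_3)$ $A(d,1,0)=A(v,0,1)=0$;

$(A_4)$ $G(\xi)\le0$ when $\xi=(\beta v,0,t)\in B_\rho$ and $0\le2t\le\beta$.

By $(A_3)$, $A$ annihilates the interior point $(d+v,1,1)$ of $\hat K$, so Lemma 1(c) applies. Put

$$Z=\ker A,\qquad Y=\operatorname{ran}A,\qquad R_\lambda=\lambda(\lambda-A)^{-1},\qquad\Pi=\lim_{\lambda\downarrow0}R_\lambda .$$

The maps $R_\lambda$ and $\Pi$ are positive, preserve $s$, and fix $(d,1,0)$ and $(v,0,1)$. They therefore map $\Delta$ into itself. Being invertible, $R_\lambda$ also maps $\operatorname{int}\Delta$ into itself.

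**Lemma 4.** Let $G$ be admissible on $B_\rho$ and let $\lambda>0$. Let $J:B_{\rho'}\to B_{\rho/(1+|v|)}$ be analytic, with $J(0)=0$ and

$$\lambda(J(p)-p)=G(J(p)). \tag{8}$$

Then for $p\in\Delta\cap B_{\rho'}$ the map $J'(p)$ is positive and $J(p)\ge R_\lambda p$. If moreover $p=(\beta v,0,t)$ with $0\le2t\le\beta$, then $J(p)\le p$. In particular, $J-I$ is admissible on $B_{\rho'}$.

**Proof.** Equation (8) gives $s(J(p))=s(p)$, $J'(0)=R_\lambda$, and
$$J(p)-R_\lambda p=(\lambda-A)^{-1}\big(G(J(p))-AJ(p)\big).$$
By $(A_2)$, the right side lies in $K\times\{0\}$ whenever $J(p)\in\Delta$.

Let $p\in\operatorname{int}\Delta$. Then $J(tp)\in\operatorname{int}\Delta$ for small $t>0$. For every $t\in(0,1]$, the last formula shows that $J(tp)\in\Delta$ implies $J(tp)\in\operatorname{int}\Delta$. Hence $J(tp)$ never leaves $\Delta$. By continuity, $J(p)\in\Delta$ and $J(p)\ge R_\lambda p$ for all $p\in\Delta\cap B_{\rho'}$.

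Differentiating (8) gives $(\lambda-G'(J(p)))J'(p)=\lambda I$. So the eigenvalue $\alpha(G'(J(p)))$ never equals $\lambda$ on the connected set $\Delta\cap B_{\rho'}$. It is continuous and vanishes at $p=0$, so it stays below $\lambda$. By Lemma 1(b), $J'(p)$ is positive.

Finally, let $p=(\beta v,0,t)$ and $J(p)=(X,0,t)$. Let $\beta'\le|X|$ be the least number with $X\le\beta'v$, and suppose that $\beta'>\beta$. Choose $\ell\in K^*\setminus\{0\}$ with $\langle\ell,\beta'v-X\rangle=0$, and let it act on the first $n$ coordinates. The point $(\beta'v,0,t)$ lies in $\Delta\cap B_\rho$. By (8), (4) and $(A_4)$,
$$0<\lambda(\beta'-\beta)\langle\ell,v\rangle=\langle\ell,G(X,0,t)\rangle\le\langle\ell,G(\beta'v,0,t)\rangle\le0,$$
a contradiction. ∎

We now make a Lyapunov–Schmidt reduction. The implicit function theorem defines an analytic germ $\chi$ on $Z$ by

$$\Pi\chi(z)=z,\qquad(I-\Pi)G(\chi(z))=0, \tag{9}$$

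and $\chi(z)=z+O(|z|^2)$. The next lemma says that the remaining equation is always satisfied.

**Lemma 5.** If $G$ is admissible, then $G\circ\chi=0$. Thus the zeros of $G$ near $0$ form a manifold of dimension $\dim Z$.

**Proof.** Suppose not. Let $q:Z\to Z\cap\{s=0\}$ be the lowest nonzero homogeneous part of $G\circ\chi$. Its degree $m$ is at least $2$.

*Step 1: order properties of $q$.* For $(z,w)\in Z\times Y$ put
$$\xi_\tau(z,w)=\chi(\tau z)+\tau^mw,\qquad\Psi_\tau=\tau^{-1}\xi_\tau-\tau^{-m}G(\xi_\tau).$$
The map $\Psi_\tau$ extends analytically to $\tau=0$, where $\Psi_0(z,w)=z-q(z)-Aw$. It therefore has a local inverse on a ball independent of small $\tau$.

For small $\tau>0$, the map $J_\tau(\tau h)=\xi_\tau(\Psi_\tau^{-1}(h))$ satisfies the hypotheses of Lemma 4 with $\lambda=\tau^{m-1}$. As $\tau\downarrow0$, the maps $h\mapsto\tau^{-1}J_\tau(\tau h)$ converge with their derivatives to $\Phi(\Pi h)$, where
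$$\Phi(z)=(I-q)^{-1}(z)=z+q(z)+O(|z|^{m+1})\qquad(z\in Z).$$

Put $C=\hat K\cap Z$, a cone in $Z$, and $\omega=\Pi(v,0,\tfrac12)$. Passing to the limit in Lemma 4 shows that $\Phi(z)\ge z$ and $\Phi'(z)C\subset C$ for small $z\in\Delta\cap Z$. It also gives $\Phi(t\omega)\le t(v,0,\tfrac12)$ for small $t>0$. Applying $\Pi$, we get $\Phi(t\omega)\le t\omega$. Comparison of leading terms now yields

$$q(z)\ge0\ \text{ and }\ q'(z)\text{ is cross-positive for }C\quad(z\in\Delta\cap Z),\qquad q(\omega)=0. \tag{10}$$

*Step 2: localization at $\omega$.* The point $(v,0,\frac12)$ is interior to $\Delta$, and $\Pi$ is an open map onto $Z$. Hence $\omega$ is interior to $\Delta\cap Z$ in $Z$.

Let $\tilde q$ be the lowest nonzero homogeneous part of $z\mapsto q(\omega+z)$, and let $l\ge1$ be its degree. By (10), $\tilde q(z)\ge0$ and $\tilde q'(z)$ is cross-positive for *every* $z\in Z$. The first property forces $l$ to be even. Then $\tilde q'$ is odd, so both $\pm\tilde q'(z)$ are cross-positive. Consequently $e^{t\tilde q'(z)}$ is an automorphism of $C$ for every real $t$.

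*Step 3: a common fixed interior point.* Compare the terms of degree $l-1$ in Euler's identity
$$q'(\omega+z)(\omega+z)=m\,q(\omega+z).$$
This gives $\tilde q'(z)\omega=0$, so the automorphisms fix $\omega$.

They also preserve $s$, since $\tilde q$ takes values in $\{s=0\}$. Hence they preserve the slice $C\cap\{s=(1,0)\}$. This slice has the least element $\zeta=\Pi(0,1,0)$, because each of its points dominates $(0,1,0)$ and is fixed by $\Pi$. The automorphisms must fix $\zeta$. They therefore fix $\omega+\zeta=\Pi(v,1,\frac12)$, an interior point of $C$.

*Step 4: conclusion.* All these automorphisms preserve the bounded order interval $[-(\omega+\zeta),\omega+\zeta]$ in $Z$, and hence its John ellipsoid. In the corresponding inner product every $\tilde q'(z)$ is skew-symmetric.

We finish as in the classical proof that Euclidean Killing fields are affine. The trilinear form $\langle\tilde q''(z)[h_1,h_2],h_3\rangle$ is symmetric in $h_1,h_2$ and skew in $h_2,h_3$, so it vanishes. Thus $\tilde q''=0$, contradicting $l\ge2$. ∎

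We come to the central lemma.

**Lemma 6.** For each analytic class $\mathcal P$ there is $\theta>0$ with the following property. Let $K$ be any cone, $v\in\operatorname{int}K$ and $\eta\ge0$. Let $P\in\mathcal P$ be defined, quasimonotone and order convex on $[x,x+v]$. Suppose that

$$P(x+v)-P(x)\le\eta v,\qquad0\le d\le\theta v,\qquad r:=(\eta-P'(x))d\ge0.$$

Then some $X\in[0,v/4]$ satisfies $P(x+X)-P(x)+r\le\eta X$.

**Proof.** Suppose that for each $j$ the assertion fails with $\theta=1/j$, for data $K_j,P_j,x_j,v_j,\eta_j,d_j$. We pass to subsequences freely.

*Step 1: normalization.* By John's theorem there is an invertible linear map $S_j$ with
$$\overline B_1\subset S_j^{-1}[-v_j,v_j]\subset\overline B_{\sqrt n}.$$
Put
$$f_j(X)=\gamma_jS_j^{-1}\big[P_j(x_j+S_jX)-P_j(x_j)-\eta_jS_jX\big].$$
For a class of type (a), choose $\gamma_j>0$ so that the coefficients of $f_j$ are bounded. For type (b), choose it so that $\gamma_jS_j^{-1}$ and $\gamma_j\eta_j$ are bounded; here $x_j$, $S_j$ and the parameters of $P_j$ are bounded too. In both cases we may assume that $(f_j)$ is tame. Its limit is allowed to be zero.

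Rename $S_j^{-1}K_j$, $S_j^{-1}v_j$ and $jS_j^{-1}d_j$ as $K_j$, $v_j$ and $d_j$. Put $N_j=-f_j'(0)$. Then $0\le d_j\le v_j$, $N_jd_j\ge0$, and $N_jv_j\ge-f_j(v_j)\ge0$. Our supposition becomes:

$$\text{no }X\in[0,v_j/4]\text{ satisfies }f_j(X)+j^{-1}N_jd_j\le0. \tag{11}$$

We may assume that $v_j\to v$, that $d_j\to d$, and that $K_j$ converges in the sense of Kuratowski to a closed convex cone $K\supset v+B_1$. This limit is pointed. Indeed, if $\pm h\in K$ and $t>0$, then $v_j\pm th\in K_j$ for large $j$. Hence $t|h|\le\sqrt n$ for all $t$, and $h=0$.

*Step 2: an admissible sequence.* Put $E_j(\beta)=f_j(\beta v_j)+\beta N_jv_j$. We claim that there is $\beta_0>0$ such that, for large $j$,

$$E_j(\beta)\le\tfrac\beta2E_j(1)\le\tfrac\beta2N_jv_j\qquad(0\le\beta\le\beta_0). \tag{12}$$

Only the first inequality needs proof. If it fails, then along a subsequence there are $\beta_j\downarrow0$ and unit vectors $\ell_j\in K_j^*$ such that $\varphi_j=\langle\ell_j,E_j\rangle$ satisfies $\varphi_j(\beta_j)>\beta_j\varphi_j(1)/2$.

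The $\varphi_j$ are nonnegative and increasing on $[0,1]$, with $\varphi_j(0)=\varphi_j'(0)=0$. By Lemma 3 we may rescale them to a tame sequence with nonzero limit. Then $\varphi_j(1)$ stays away from $0$, whereas $\varphi_j(\beta_j)/\beta_j\to0$. This contradiction proves (12).

Now define
$$G_j^0(X,s_1,s_2)=\big(f_j(X)+s_1N_jd_j+s_2N_jv_j,\ 0,\ 0\big).$$
This sequence is tame, and $G_j^0$ is admissible for $(K_j,v_j,d_j)$ on a ball independent of $j$. To see this, note that $0\le X\le v_j$ on $\Delta_j\cap B_1$. Quasimonotonicity and $N_jd_j,N_jv_j\ge0$ give $(A_1)$, and order convexity gives $(A_2)$. Condition $(A_3)$ is immediate, and $(A_4)$ follows from (12).

*Step 3: a minimal reduction.* Call a tame sequence $(G_j)$, indexed by a subsequence, a *reduction* if the following holds on some fixed ball: each $G_j$ is admissible for $(K_j,v_j,d_j)$, and each zero of $G_j$ is a zero of $G_j^0$. The sequence $(G_j^0)$ is a reduction.

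The limit $G$ of a reduction is admissible for $(K,v,d)$. This is because every point of $\Delta$ is a limit of points of $\Delta_j$, and cross-positivity passes to the limit by Lemma 1(a).

Choose a reduction for which $\dim\ker G'(0)$ is least. Let $A,Z,Y,\Pi,\chi$ belong to its limit $G$. Define $\chi_j$ by (9), with $G_j$ in place of $G$ and the same $\Pi$. The sequence $q_j=G_j\circ\chi_j$ is tame and takes values in $Z$. By Lemma 5 its limit is $0$.

We claim that $q_j=0$ for infinitely many $j$. Otherwise Lemma 3 gives $q_j=\lambda_j\bar q_j$, where $(\bar q_j)$ is tame with limit $\bar q\ne0$. Necessarily $\lambda_j\to0$. After multiplying all $\lambda_j$ by one positive constant, we may assume that $I-\bar q'(0)$ is invertible on $Z$.

On $Z\times Y$ put $\xi_j(z,w)=\chi_j(z)+\lambda_jw$ and
$$\Psi_j=\xi_j-\lambda_j^{-1}G_j(\xi_j)=\xi_j-\bar q_j(z)-\int_0^1G_j'(\chi_j(z)+t\lambda_jw)\,w\,dt .$$
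This sequence is tame. Its limit
$$\Psi(z,w)=\chi(z)-\bar q(z)-G'(\chi(z))w$$
has an invertible derivative at $0$. Hence $J_j=\xi_j\circ\Psi_j^{-1}$ is tame, and satisfies (8) for $G_j$ and $\lambda_j$ on a fixed ball.

By Lemma 4 and (8), the sequence $(J_j-I)$ is another reduction. Its limit $\tilde G$ satisfies

$$\tilde G(\Psi(z,w))=\bar q(z)+G'(\chi(z))w. \tag{13}$$

The derivative of (13) at $0$ is $(z,w)\mapsto\bar q'(0)z+Aw$. Therefore
$$\dim\ker\tilde G'(0)=\dim\ker\bar q'(0)\le\dim Z,$$
and minimality forces equality. By Lemma 5, the zeros of (13) near $0$ form a manifold of dimension $\dim Z$.

Applying $I-\Pi$ to (13) shows that these zeros have $w=0$, and then $\bar q(z)=0$. So $\bar q$ vanishes on an open subset of $Z$. This contradicts $\bar q\ne0$ and proves the claim.

*Step 4: conclusion.* Fix a small $t\in(0,\frac18]$. For infinitely many $j$, the point
$$\chi_j\big(t(v,0,1)+j^{-1}(d,1,0)\big)$$
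is a zero of $G_j$, and hence of $G_j^0$. Since $\Pi$ preserves $s$, it has the form $(X_j,j^{-1},t)$.

The $X_j$ converge to a vector $tv+O(t^2)$. For $t$ small and $j$ large we thus have $|X_j-tv_j|\le t$, so $0\le X_j\le2tv_j\le v_j/4$. Moreover,
$$f_j(X_j)+j^{-1}N_jd_j=-tN_jv_j\le0.$$
This contradicts (11). ∎

**Proof of Theorem 1.** We write $\|\cdot\|$ for $\|\cdot\|_u$.

(i) By (4) and $P(x_0)\ge0$, the vector $P(x)$ lies in the tangent cone of $x_0+K$ at each $x\in\Omega$. The set $\Omega$ is a relative neighborhood of $[x_0,a]$ in $x_0+K$. By Nagumo's invariance theorem, a solution of $y'=P(y)$ starting in $[x_0,a]$ stays in $\Omega$ for a positive time. Lemma 1(d) then keeps it below $a$. So $y(t)\in[x_0,a]$ for all $t\ge0$.

Let $U(t)$ be the evolution operator of $h'=P'(y(t))h$. Then $y'(t)=U(t)P(x_0)\ge0$, so $y(t)$ increases to a zero $b$. By Lemma 1(d), $b\le x$ for every $x\in\Omega$ with $P(x)\le0$.

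Suppose that $x_0\le x_k\le b$ and $P(x_k)\ge0$. Order convexity gives $P(x_k)\le-P'(x_k)(b-x_k)$. By Lemma 1(e), $d_k$ exists and $0\le d_k\le b-x_k$. Also $P(x_k+cd_k)\ge(1-c)P(x_k)\ge0$ for $0\le c\le1$. Assertion (i) follows by induction.

(ii) We first construct an approximate supersolution slightly above $b$. The vector $h(t)=a-y(t)$ satisfies

$$P'(y)h\le P(a)-P(y)=P(a)+h'. \tag{14}$$

Hence $h(t)\ge U(t)u\in\operatorname{int}K$, and $P'(y)h\le0$. Lemma 1(c) gives $\alpha(P'(y(t)))\le0$. In the limit, $A=P'(b)$ satisfies $\alpha(A)\le0$.

Put $\eta=1/(4T)$ and $\Lambda=1+2M/\eta=1+8MT$. If $\mu_1,\dots,\mu_n$ are the eigenvalues of $A$, the Cayley–Hamilton theorem gives
$$(\eta-A)^{-1}=\sum_{i=1}^n\frac{(A-\mu_1)\cdots(A-\mu_{i-1})}{(\eta-\mu_1)\cdots(\eta-\mu_i)} .$$
Since $|\mu_i|\le M$ and $|\eta-\mu_i|\ge\eta$, we obtain $\|\eta(\eta-A)^{-1}\|\le\Lambda^{n-1}$.

Set $\tau=\delta\Lambda^{1-2n}$ and $w=\tau\eta(\eta-A)^{-1}u$. The resolvent is positive and $(\eta-A)u\le(\eta+M)u$. Therefore

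$$\delta\Lambda^{-2n}u\le w\le\delta u. \tag{15}$$

In particular $b+w\in\Omega$. Taylor's formula gives

$$P(b+w)\le\eta w-\tau\eta u+\tfrac M2\tau^2\Lambda^{2n-2}u\le\eta w. \tag{16}$$

The vectors $v_i=b+w-x_i$ decrease and satisfy $w\le v_i\le2u$. By Lemma 2 and (15),
$$\sum_{i<k}\|x_{i+1}-x_i\|_{v_i}\le n\log(2\Lambda^{2n}/\delta).$$
Under (7), some term is at most $\sigma\theta$. For that index $i$, condition $(C_4)$ gives $d_i\le\theta v_i$.

Write $x=x_i$ and $v=v_i$, and put
$$d=\int_0^\infty e^{-\eta t}e^{tP'(x)}P(x)\,dt.$$
Then $0\le d\le d_i\le\theta v$ and $(\eta-P'(x))d=P(x)\ge0$. By (16), $P(x+v)-P(x)\le\eta v$. Lemma 6 provides $X\in[0,v/4]$ with $P(x+X)\le\eta X$.

For $0\le t\le T$ put
$$\xi(t)=x+X+\frac t{3T}(v-X).$$
This point lies on the segment from $x+X$ to $x+v$, and $P\le\eta v$ at both ends. By order convexity,

$$P(\xi(t))\le\eta v\le\frac{v-X}{3T}=\xi'(t). \tag{17}$$

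Since $\xi(0)\ge x_0$, Lemma 1(d) gives $y(T)\le\xi(T)\le x+v/2$. Substituting $v=b+w-x$ yields
$$b-x_i\le2(b-y(T))+w.$$
As $x_k\ge x_i$ and $w\le\delta u$, estimate (6) follows.

(iii) By (17), $L(\xi(t))\le\xi(t+1)$ for $t=0,\dots,m-1$. Since $L$ is isotone, $b_m\le\xi(m)$, and the argument ends as before.

Moreover, $L$ maps $[x_0,a]$ into itself. So $\|P\|\le1$ on this interval, which is a ball of radius $\frac12$ for $\|\cdot\|$. The set $\Omega$ lies in the concentric ball of radius $\frac32$. If $P$ has degree at most $D$, its first two derivatives on the larger ball are bounded in terms of $D$ alone. This follows by restricting to three directions, applying a functional of norm one, and using equivalence of norms on polynomials in three variables. ∎

We draw two consequences, the first for singular solutions and the second for regular ones.

**Proposition 1.** Under the hypotheses of Theorem 1 there is $\nu\ge1$ such that
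$$\limsup_{k\to\infty}\|b-x_k\|^{1/k}\le\exp\Big(-\frac{\sigma\theta}{n(2n\nu+1)}\Big)<1 .$$
For polynomial maps of degree at most $D$, this bound can be taken to depend only on $n$, $D$ and $\sigma$.

**Proof.** Assume $b\ne x_0$, and let $W$ be the span of $[0,b-x_0]$. Points of $b+W$ near $b$ belong to $\Omega$. By Theorem 1(i), every zero $z$ among them satisfies $z\ge b$. Hence $\|z-x\|\ge\|b-x\|$ for $x\in[x_0,b]$.

Let $\mathcal Z$ be the zero set of $P$ in $b+W$. The Łojasiewicz inequality [11] states that, for some $c$ and $\nu\ge1$,
$$\operatorname{dist}(x,\mathcal Z)^\nu\le c\|P(x)\|\qquad(x\in b+W\text{ near }b).$$
For polynomials one may take $\nu=D(6D-3)^{n-1}$ [10]. It follows that $\|b-x\|^\nu\le c\|P(x)\|$ for $x\in[x_0,b]$ near $b$.

Since $P(y(t))\ge0$ and $\int_0^\infty P(y(t))\,dt\le u$, some $t\in[T/2,T]$ has $\|P(y(t))\|=O(1/T)$. Therefore $\|b-y(T)\|=O(T^{-1/\nu})$.

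Take any $q<1$ larger than the asserted bound, and put $\delta=q^k$ and $T=q^{-\nu k}$. Then (7) holds for large $k$, and (6) gives $\|b-x_k\|=O(q^k)$. ∎

**Proposition 2.** In Theorem 1, let $z_k=0$ and suppose that $P(a)\le-\gamma u$ with $\gamma>0$. Put $\kappa=M/\gamma$ and
$$k_0=\Big\lceil\frac n\theta\big((4n+1)\log(5\kappa)+\log(1/\varepsilon)\big)\Big\rceil .$$
Then $\|b-x_{k_0+i}\|_u\le2^{1-2^i}$ for all $i\ge0$.

**Proof.** Since $P(b)=0$, we have $\|P\|\le M$ on $[x_0,a]$, so $\kappa\ge1$. By (14), $h'\ge(P'(y)+\gamma)h$. Thus $e^{\gamma t}U(t)u\le h(t)\le u$. It follows that $y'(t)\le Me^{-\gamma t}u$, and so $b-y(T)\le\kappa e^{-\gamma T}u$.

Take $T=2\gamma^{-1}\log(2\kappa)$ and $\delta=\varepsilon/(2\kappa)$. Then $1+8MT\le17\kappa^2$, so $k_0$ satisfies (7) with $\sigma=1$. Estimate (6) gives $\|b-x_{k_0}\|\le1/\kappa$.

Order convexity gives $\gamma u\le-P'(x_k)(a-x_k)$. By Lemma 1(e), $\int_0^\infty e^{tP'(x_k)}u\,dt\le u/\gamma$. Hence $P'(x_k)$ is invertible, with $\|P'(x_k)^{-1}\|\le1/\gamma$. Taylor's formula now gives $\|b-x_{k+1}\|\le\frac\kappa2\|b-x_k\|^2$, and the claim follows. ∎

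**Remark 1.**

(a) The cone need not be polyhedral or semialgebraic, and $\theta$ does not depend on it.

(b) Our proof gives no value for $\theta$ in general. If $K$ is the orthant, $x_0\ge0$, and $I+P$ is a polynomial map with nonnegative coefficients, then $\theta=3/16$ works in every dimension and degree. Indeed, in Lemma 6 the remainder $E(X)=P(x+X)-P(x)-P'(x)X$ is then isotone on $K$, and
$$E(v/4)\le E(v)/16\le(\eta-P'(x))v/16.$$
So the order-preserving map $X\mapsto d+\int_0^\infty e^{t(P'(x)-\eta)}E(X)\,dt$ sends $[0,v/4]$ into itself. Any fixed point is the required $X$.

## IV. THE MAJORIZED CASE

We now transfer the estimates to an equation $F(x)=0$ in a Banach space $\mathcal X$ of any dimension.

We use a convergence structure as in [2], [12], with $V=\mathbb R^n$ ordered by a cone $K$. What we need from it is a closed convex cone $\mathcal E$ with
$$\{0\}\times K\subset\mathcal E\subset\mathcal X\times K,$$
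such that $\|x\|\le\|p\|_V$ for $(x,p)\in\mathcal E$. The relation $(x,p)\in\mathcal E$ says that $p$ bounds the generalized norm of $x$. For a bounded operator $H$ on $\mathcal X$, let $\mathcal B(H)$ be the set of positive maps $N$ on $V$ such that $(x,p)\in\mathcal E$ implies $(Hx,Np)\in\mathcal E$.

**Theorem 2.** Let $F$ be an $\mathcal X$-valued $C^1$ map on a neighborhood of $\{x:(x,a)\in\mathcal E\}$. Assume:

$(C_5)$ $P=L-I$ belongs to an analytic class and satisfies $(C_1)$–$(C_3)$ with starting point $0$, and $L$ is isotone on $\Omega$;

$(C_6)$ $(-F(0),L(0))\in\mathcal E$ and $L'(0)\in\mathcal B(I-F'(0))$;

$(C_7)$ $L'(p+q)-L'(p)\in\mathcal B(F'(x)-F'(x+h))$ whenever $(x,p),(h,q)\in\mathcal E$ and $p+q\le a$.

Then the Newton sequence
$$x_0=0,\qquad x_{k+1}=x_k-\sum_{i\ge0}(I-F'(x_k))^iF(x_k)$$
is well defined and converges R-linearly to a zero $x^*$ of $F$. Moreover, for integers $m\ge1$ and $0<\delta\le\varepsilon$,
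$$\big(x^*-x_k,\ 2(b-L^m(0))+\delta a\big)\in\mathcal E$$
whenever (7) holds with $T=m$ and $\sigma=1$.

**Proof.** This is the usual majorization argument. Let $t_k$ be the unperturbed Newton sequence for $P$, with $t_0=0$. We show by induction that $(x_k,t_k)$ and $(-F(x_k),P(t_k))$ belong to $\mathcal E$. For $k=0$ this follows from $(C_6)$.

By $(C_6)$ and $(C_7)$, $L'(t_k)\in\mathcal B(I-F'(x_k))$. The series defining $h=x_{k+1}-x_k$ is therefore majorized term by term by $\sum_iL'(t_k)^iP(t_k)$, whose sum is $q=t_{k+1}-t_k$. So it converges, $(h,q)\in\mathcal E$, and $F'(x_k)h=-F(x_k)$. Furthermore,
$$-F(x_{k+1})=\int_0^1\big(F'(x_k)-F'(x_k+sh)\big)h\,ds,\qquad P(t_{k+1})=\int_0^1\big(L'(t_k+sq)-L'(t_k)\big)q\,ds .$$
By $(C_7)$ this pair belongs to $\mathcal E$, which completes the induction.

Since $t_k\to b$, the sequence $x_k$ converges to a zero $x^*$, and $(x^*-x_k,b-t_k)\in\mathcal E$. Now apply Theorem 1(iii) and Proposition 1. ∎

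**Remark 2.** No analogue of the condition $L'(a)^ka\to0$ of [2] is needed. On the other hand, $(C_7)$ is imposed for all bounds $p,q$ of $x,h$, whereas [2] imposes it for the least ones. The two forms agree when $L'(p+q)-L'(p)$ increases with $p$ and $q$, as it does for power series with nonnegative coefficients.

## V. APPLICATIONS

**Example 1 (stochastic Riccati equations).** Order the symmetric $p\times p$ matrices by the semidefinite cone. Put
$$H(X)=\begin{pmatrix}A^TX+XA&XB\\B^TX&0\end{pmatrix}+W+\mathcal N(X),$$
where $W$ is symmetric and $\mathcal N$ is a linear map taking semidefinite matrices to semidefinite matrices. On the open convex set where $H_{22}(X)$ is positive definite, let
$$\mathcal R(X)=H_{11}-H_{12}H_{22}^{-1}H_{21}.$$
The equation $\mathcal R(X)=0$ covers linear-quadratic control with state-dependent and control-dependent noise [3], [17].

The affine maps
$$\mathcal R_F(X)=\begin{pmatrix}I\\F\end{pmatrix}^TH(X)\begin{pmatrix}I\\F\end{pmatrix}$$
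satisfy $\mathcal R_F(X)\ge\mathcal R(X)$, with equality for $F=-H_{22}^{-1}H_{21}$. The linear part of $\mathcal R_F$ is a Lyapunov operator plus a positive map, and so is cross-positive. Hence $P(x)=-\mathcal R(-x)$ is analytic, quasimonotone and order convex.

We make the two standard assumptions: the linear part of some $\mathcal R_{F_0}$ is stable, and $\mathcal R(\hat X)\ge0$ for some $\hat X$ in the domain. Let $X_0$ solve $\mathcal R_{F_0}(X_0)=0$. Then $X_0\ge\hat X$ by Lemma 1(b), and $\mathcal R(X_0)\le0$. Take $x_0=-X_0$, $a=-\hat X$, and $\varepsilon$ small.

If $u=X_0-\hat X$ is singular, we work in the span $V_0$ of $[0,u]$. By Lemma 1(d) the flow preserves $[x_0,a]$, so $P$ maps this interval into $V_0$. By analyticity, $P$ maps the part of $x_0+V_0$ in its domain into $V_0$. The restriction is quasimonotone by Lemma 1(a).

Theorem 1 therefore applies. The Newton limit dominates every possible $\hat X$, so it is the maximal solution. By Proposition 1, *Newton's method from $X_0$ converges R-linearly to the maximal solution under these two assumptions alone.* The derivative at that solution may be singular, with any Jordan structure.

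**Example 2 (the logarithm is optimal).** Let $L(t)=(1+t^2)/2$, $x_0=0$ and $a=b=1$. Then $1-x_k=2^{-k}$, while $1-b_m\le2/(m+2)$. With $\delta=1/m$, the inequality in (3) forces $k\ge\log_2(m/5)$. The order $\log m$ cannot be lowered.

**Example 3 (two hypotheses of Proposition 1 are needed).** The $C^\infty$ function $P(x)=e^{-1/x^2}$ is convex on $[-\frac12,\frac12]$. With $x_0=-\frac12$ and $a=0$, Newton's method is $x_{k+1}=x_k-x_k^3/2$, and $|x_k|\sim k^{-1/2}$. So analyticity cannot be replaced by smoothness.

On $\ell^\infty$, let $P(x)_i=x_i^{2i}$, $x_0=(-\frac12,-\frac12,\dots)$ and $a=0$. This map is analytic, quasimonotone and convex on the open unit ball. The $i$-th error after $k$ steps is $\frac12(1-\frac1{2i})^k$, so the iterates do not converge in norm. Thus finite dimension of the ordered space cannot simply be dropped.

## CONCLUSION

For analytic, quasimonotone, order convex equations on any finite-dimensional cone, logarithmically many Newton steps match a long run of the associated flow, up to a factor two and a prescribed tolerance. In the isotone case they also match a long run of successive approximations, and for polynomials the constant then depends only on dimension and degree. This one estimate yields linear convergence at singular solutions and logarithmic dependence on conditioning at regular ones. It remains open to find an explicit value of $\theta$ for general polynomial classes.

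## REFERENCES

[1] Ackermann, J. and Reis, T. Low-rank iterative computation of available storage for stochastic passive systems, arXiv:2611.41276 (2026).

[2] Argyros, I.K. Perturbed Newton-like methods and nondifferentiable operator equations on Banach spaces with a convergence structure, Southwest J. Pure Appl. Math. 1 (1995), 1–12.

[3] Damm, T. and Hinrichsen, D. Newton's method for concave operators with resolvent positive derivatives in ordered Banach spaces, Linear Algebra Appl. 363 (2003), 43–64.

[4] Denef, J. and van den Dries, L. p-adic and real subanalytic sets, Ann. of Math. 128 (1988), 79–138.

[5] Esparza, J., Kiefer, S. and Luttenberger, M. Computing the least fixed point of positive polynomial systems, SIAM J. Comput. 39 (2010), 2282–2335.

[6] Esparza, J., Kiefer, S. and Luttenberger, M. Newtonian program analysis, J. ACM 57 (2010), no. 6.

[7] Griewank, A. and Osborne, M.R. Newton's method for singular problems when the dimension of the null space is > 1, SIAM J. Numer. Anal. 18 (1981), 145–149.

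[8] Güler, O. Barrier functions in interior point methods, Math. Oper. Res. 21 (1996), 860–885.

[9] Guo, C.-H. and Lancaster, P. Analysis and modification of Newton's method for algebraic Riccati equations, Math. Comp. 67 (1998), 1089–1105.

[10] Kurdyka, K. and Spodzieja, S. Separation of real algebraic sets and the Łojasiewicz exponent, Proc. Amer. Math. Soc. 142 (2014), 3089–3102.

[11] Łojasiewicz, S. Sur le problème de la division, Studia Math. 18 (1959), 87–136.

[12] Meyer, P.W. A unifying theorem for Newton's method, Numer. Funct. Anal. Optim. 13 (1992), 463–473.

[13] Reddien, G.W. On Newton's method for singular problems, SIAM J. Numer. Anal. 15 (1978), 993–996.

[14] Schneider, H. and Vidyasagar, M. Cross-positive matrices, SIAM J. Numer. Anal. 7 (1970), 508–519.

[15] Stewart, A., Etessami, K. and Yannakakis, M. Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata, J. ACM 62 (2015), no. 4.

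[16] Vandergraft, J.S. Newton's method for convex operators in partially ordered spaces, SIAM J. Numer. Anal. 4 (1967), 406–432.

[17] Wonham, W.M. On a matrix Riccati equation of stochastic control, SIAM J. Control 6 (1968), 681–697.
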